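\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\game}{\mathcal{G}_\phi}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{A Short NP-Completeness Proof for\\
Coordination Games on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt, Simon and Wojtczak proved that it is NP-complete to decide whether a
coordination game on a directed graph has a pure Nash equilibrium, and likewise
for strong equilibria. We give a simpler proof. It is a direct reduction from
satisfiability that treats literals and clauses by one rule and needs no edge
weights, no enumeration of colourings and no auxiliary existence theorem. The
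games it produces use three colours, and their equilibria are in bijection with
the satisfying assignments.
\end{abstract}

\section{Introduction}

Consider a directed graph in which every node has its own list of colours. All
nodes pick a colour from their lists, and a node earns one unit for each
in-neighbour that made the same choice.

These games were introduced by Apt, Simon and Wojtczak \cite{ASW16}. Their main
theorem says that the existence of a pure Nash equilibrium is NP-complete to
decide, and it extends to strong equilibria
\cite[Theorem~13 and Corollary~14]{ASW16}. The hardness proof has four steps.
First, a game with nine nodes is shown to have no Nash equilibrium, by going
through eight colourings. Second, this game is enlarged to a clause gadget with
three parameters and attached to nodes for the variables, which takes five
colours and edges of weights 1, 2 and 4. Third, the partial colouring given by a
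satisfying assignment is completed by deleting nodes until no cycle is left and
invoking an existence theorem for acyclic graphs. Fourth, the weights are
removed by a further transformation. The journal version \cite{ASW22} takes the
same route, and we know of no simpler proof in the literature. The hardness
results of \cite{SW17} concern a different question, in which the colours of
some nodes are prescribed.

We observe that the device behind the nine-node game, a node that weighs one
fixed neighbour against a duplicated one, works as a NOR gate with any number of
inputs. The whole reduction can be assembled from this gate, placed in three
cyclically ordered layers. One comparison of payoffs then describes all Nash
equilibria, and the equilibrium belonging to a satisfying assignment can be
written down at once.

Besides this device, which comes from \cite{ASW16}, we borrow two ideas. The
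stable states of a network of NOR gates are the \bfe{kernels} of a directed
graph, and representing variables by even cycles and clauses by odd cycles goes
back to Chv\'atal's proof that kernel existence is NP-complete \cite{Chv73}. See
\cite{BGW12} for more on kernels and satisfiability, and
\cite[Theorem~3.1]{PP21} for the same pattern in public goods games. Also, our
test for strong equilibria is the one that Rahn and Sch\"afer gave for
undirected graphs \cite[Theorem~5]{RS15}. We assume none of these results. The
NP-completeness proofs below rely only on the NP-completeness of satisfiability
for formulas in conjunctive normal form \cite{Coo71}.

\subsection{Plan of the paper and the results}

Section~\ref{sec:prelim} fixes the terminology. In Section~\ref{sec:game} we
associate a game with each formula and describe its Nash equilibria.
Section~\ref{sec:nash} proves NP-completeness for Nash equilibria, and
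Section~\ref{sec:strong} does so for strong equilibria.
Section~\ref{sec:conc} contains some closing remarks.

In both cases we obtain hardness for unweighted games without bonuses that use
three colours, at most two per node. Membership in NP is proved for games with
non-negative rational weights and with bonuses. The reduction also shows that
counting the equilibria of either kind is \#P-complete.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{ASW16}. A \bfe{coordination game} is given by a finite
directed graph without self loops, whose nodes are the players. Each node $j$
has a finite non-empty set $A(j)$ of \bfe{colours} and a non-negative integer
\bfe{bonus} $\beta(j,c)$ for each $c \in A(j)$. Each edge $k \to j$ has a
non-negative \bfe{weight} $w_{k \to j}$, which for computational purposes is
rational. We call $k$ a \bfe{neighbour} of $j$ if $k \to j$ is an edge. A
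\bfe{colouring} $s$ gives every node $j$ a colour $s_j \in A(j)$ and the
\bfe{payoff}
\[
p_j(s) = \beta(j,s_j) + \sum_{k \to j,\ s_k = s_j} w_{k \to j}.
\]
In an \bfe{unweighted game without bonuses} all weights are 1 and all bonuses
are 0, so $p_j(s)$ counts the neighbours of $j$ that share its colour.

A node plays a \bfe{best response} in $s$ if it cannot raise its payoff by
changing only its own colour, and $s$ is a \bfe{Nash equilibrium} if every node
plays a best response. A non-empty set of nodes $K$ \bfe{profitably deviates}
from $s$ to $s'$ if $K = \{j \mid s_j \neq s'_j\}$ and $p_j(s') > p_j(s)$ for
all $j \in K$. A colouring from which no set can profitably deviate is a
\bfe{strong equilibrium}. In particular it is a Nash equilibrium. We write
$(c_K, s_{-K})$ for the result of recolouring all nodes of $K$ with $c$.

A \bfe{formula} is a conjunction of clauses, each viewed as a set of literals.
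Its literals are $x$ and $\lnot x$, for each of its variables $x$. We denote by
$\bar\ell$ the literal opposite to $\ell$.

\section{The game of a formula}
\label{sec:game}

Fix a formula $\phi$. We assign \bfe{inputs} to its literals and clauses. The
only input of a literal $\ell$ is $\bar\ell$. The inputs of a clause $C$ are the
literals in $C$ and $C$ itself.

The game $\game$ is unweighted and has no bonuses. Its colours are $0,1,2$, and
all arithmetic on colours and subscripts is modulo 3. For each
$i \in \{0,1,2\}$ it has the following nodes:
\begin{itemize}
\item a node $z_i$, with the colour set $\{i\}$ and no neighbours,

\item for each literal or clause $v$, a \bfe{gate} $v_i$ with the colour set
  $\{i-1,i\}$, whose neighbours are $z_i$ and the nodes $u_{i-1}$ and
  $u'_{i-1}$ for all inputs $u$ of $v$,

\item for each gate $v_i$, a \bfe{copy} $v'_i$ with the same colour set, whose
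  only neighbour is $v_i$.
\end{itemize}
See Figure~\ref{fig:gate}. The number of nodes and edges is linear in the length
of $\phi$. We say that $v_i$ or $v'_i$ is \bfe{on} if it has the colour $i$ and
\bfe{off} if it has the colour $i-1$.

\begin{figure}[htbp]
\centering
$\xymatrix@R=20pt@C=40pt{
 & u'_{i-1} \ar[dr] & z_i \ar[d] & \\
u_{i-1} \ar[ur] \ar[rr] & & v_i \ar[r] & v'_i
}$
\caption{The gate $v_i$ and its copy, with one input $u$ of $v$ shown.}
\label{fig:gate}
\end{figure}

\begin{lemma} \label{lem:nor}
A colouring of $\game$ is a Nash equilibrium iff every copy has the colour of
its gate and every gate $v_i$ satisfies
\begin{equation} \label{equ:nor}
v_i \text{ is on} \iff
u_{i-1} \text{ is off for all inputs } u \text{ of } v.
\end{equation}
\end{lemma}

\begin{proof}
The nodes $z_i$ have no choice, and a copy plays a best response iff it has the
colour of its gate. Suppose that all copies do, and consider a gate $v_i$. Among
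its neighbours only $z_i$ has the colour $i$ available, so being on pays $v_i$
exactly 1. Being off pays it twice the number of inputs $u$ of $v$ for which
$u_{i-1}$ is on. This amount is either 0 or at least 2, so $v_i$ plays a best
response iff (\ref{equ:nor}) holds.
\end{proof}

\begin{example}
Let $\phi$ have no variables and a single, empty, clause $C$. Up to renaming,
$\game$ is the nine-node game of \cite[Examples~1 and~12]{ASW16}. Condition
(\ref{equ:nor}) asks that $C_0, C_1, C_2$ be alternately on and off around a
cycle of length three. So this game has no Nash equilibrium.
\hfill$\Box$
\end{example}

\section{Nash equilibria}
\label{sec:nash}

We can now prove the main theorem.

\begin{theorem} \label{thm:nash}
It is NP-complete to decide whether a given coordination game has a Nash
equilibrium. This remains so for unweighted games without bonuses that use three
colours, at most two per node.
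\end{theorem}

\begin{proof}
A Nash equilibrium is verified by trying each colour of each node, so the
problem belongs to NP.

For hardness we map a formula $\phi$ to $\game$, which takes polynomial time.
Given a truth assignment $\nu$, let $s^\nu$ be the colouring in which the gates
and copies of the true literals are on and all other gates and copies are off.
It suffices to show that the Nash equilibria of $\game$ are exactly the
colourings $s^\nu$ such that $\nu$ satisfies $\phi$.

\smallskip\noindent($\Leftarrow$)
Let $\nu$ satisfy $\phi$. Then in $s^\nu$ condition (\ref{equ:nor}) holds for
each literal $\ell$, because exactly one of $\ell$ and $\bar\ell$ is true. For
each clause both sides of (\ref{equ:nor}) are false, because the clause contains
a true literal. By Lemma~\ref{lem:nor}, $s^\nu$ is a Nash equilibrium.

\smallskip\noindent($\Rightarrow$)
Let $s$ be a Nash equilibrium. Applying (\ref{equ:nor}) twice, we get for each
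literal $\ell$ and each $i$
\[
\ell_i \text{ is on} \iff \bar\ell_{i-1} \text{ is off}
\iff \ell_{i-2} \text{ is on}.
\]
Since $i-2 = i+1$ modulo 3, the gates $\ell_0, \ell_1, \ell_2$ are all on or all
off, and the gates of $\bar\ell$ are in the opposite state. So declaring a
literal true when its gates are on defines a truth assignment $\nu$.

If a clause $C$ contained no true literal, then by (\ref{equ:nor}) each $C_i$
would be on iff $C_{i-1}$ is off, which is impossible on a cycle of length
three. So $\nu$ satisfies $\phi$. By (\ref{equ:nor}) the gates of all clauses
are then off, and since the copies agree with their gates, $s = s^\nu$.
\end{proof}

The application to polymatrix games in \cite[Theorem~15]{ASW16} follows as well.
In a \bfe{polymatrix game} each player $j$ has finitely many strategies and
receives $\sum_{k \neq j} a^{jk}(s_j,s_k)$, for given tables $a^{jk}$ of partial
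payoffs.

\begin{corollary}
The existence of a pure Nash equilibrium is NP-complete for polymatrix games
with partial payoffs in $\{0,1\}$, even when each player has at most two
strategies.
\end{corollary}

\begin{proof}
Membership in NP is as above. Moreover $\game$ is itself such a game. Its
strategy sets are the sets $A(j)$, and $a^{jk}(s_j,s_k)$ is 1 if $k$ is a
neighbour of $j$ and $s_j = s_k$, and 0 otherwise.
\end{proof}

\section{Strong equilibria}
\label{sec:strong}

The same reduction serves for strong equilibria.

\begin{theorem} \label{thm:strong}
It is NP-complete to decide whether a given coordination game has a strong
equilibrium. This remains so for unweighted games without bonuses that use three
colours, at most two per node.
\end{theorem}

We use one lemma for hardness and one for membership in NP.

\begin{lemma} \label{lem:same}
Every Nash equilibrium of $\game$ is a strong equilibrium.
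\end{lemma}

\begin{proof}
Suppose that $K$ profitably deviates from a Nash equilibrium $s$ to $s'$. The
nodes $z_i$ cannot move, and in $s$ each copy already has its largest possible
payoff, 1. So $K$ consists of gates. Being on pays a gate exactly 1 in every
colouring. Hence each gate earns at least 1 in $s$ and none gains by switching
on, so the deviation only switches gates off.

Take $v_i \in K$. It is on in $s$, so by Lemma~\ref{lem:nor} all its neighbours
other than $z_i$ are off in $s$, and therefore also in $s'$. Thus $v_i$ earns 0
in $s'$, a contradiction.
\end{proof}

The proof of \cite[Corollary~14]{ASW16} addresses only hardness. For
completeness we supply the other half, following \cite{RS15}.

\begin{lemma} \label{lem:check}
Given a coordination game and a colouring $s$, one can check in polynomial time
whether $s$ is a strong equilibrium.
\end{lemma}

\begin{proof}
As weights are non-negative, the payoff of a node does not drop when more nodes
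share its colour. Suppose that some set profitably deviates from $s$ to $s'$.
Let $c$ be a colour to which one of its members switches, and let $K$ consist of
all members that switch to $c$. Every node coloured $c$ in $s'$ is coloured $c$
in $(c_K,s_{-K})$, so $K$ profitably deviates to $(c_K,s_{-K})$. It is therefore
enough to look, for each colour $c$, for a deviation of this form.

Start with $L := \{j \mid c \in A(j),\ s_j \neq c\}$. While some $j \in L$ has
$p_j(c_L,s_{-L}) \leq p_j(s)$, remove it from $L$. If the final set $L$ is
non-empty, it profitably deviates to $(c_L,s_{-L})$. Conversely, let $K$
profitably deviate to $(c_K,s_{-K})$. Initially $K \subseteq L$, and while this
holds every $j \in K$ has
\[
p_j(c_L,s_{-L}) \geq p_j(c_K,s_{-K}) > p_j(s).
\]
So no member of $K$ is ever removed, and the final set is non-empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
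Lemma~\ref{lem:check} gives membership in NP. By Lemma~\ref{lem:same} and the
proof of Theorem~\ref{thm:nash}, $\game$ has a strong equilibrium iff $\phi$ is
satisfiable.
\end{proof}

\begin{corollary}
Counting the Nash equilibria of a coordination game is \#P-complete, and so is
counting its strong equilibria. Both statements hold also under the restrictions
of Theorem~\ref{thm:nash}.
\end{corollary}

\begin{proof}
Equilibria of both kinds can be verified in polynomial time. The map
$\nu \mapsto s^\nu$ is a bijection from the satisfying assignments of $\phi$ to
the Nash equilibria of $\game$, which are also its strong equilibria. Finally,
counting the satisfying assignments of a formula in conjunctive normal form is
\#P-complete \cite{Val79}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We derived the hardness results of \cite{ASW16} from the single rule
(\ref{equ:nor}). The argument uses two properties of the number three. It is
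larger than two, so the colour $i$ is unavailable in layer $i-1$, which gives
the rule. It is odd, so the gates of a literal agree and the gates of a false
clause cannot all play a best response.

The number of colours cannot be lowered, since every coordination game with two
colours has a strong equilibrium \cite[Theorem~11]{ASW16}. That theorem and the
other existence results of \cite{ASW16} play no part in our proofs, and we have
not reproved them.

\end{document}
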